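# Under Randomized ETH, Restricted Boltzmann Machines Become Hard at Weights of Order $\sqrt{\log n/\log\log n}\,/\,n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio proved that Restricted Boltzmann Machines (RBMs) with $n$ visible and $n$ hidden nodes are hard to approximately evaluate or simulate when the bound $\psi(n)$ on their weights grows faster than $n$. We determine how far this bound can be lowered. Under the randomized Exponential Time Hypothesis (ETH), the answer is $\psi_0(n)=\frac1n\sqrt{\ln n/\ln\ln n}$.

We first show that if $\psi=\omega(\psi_0)$, then under this hypothesis no polynomial-time algorithm estimates probabilities within a factor $\exp(n^{1-\delta})$, or samples within total variation distance $1-n^{-C}$, for any constants $\delta,C>0$. If $\psi=O(\psi_0)$, then unconditionally both tasks have fully polynomial randomized approximation schemes.

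We also determine how the hardness sets in. Suppose that $\psi=\omega(\psi_0)$ and that $\tau=\ln n/(n\psi)^2$ is at least 1. Under randomized Gap-ETH, the least error in log-probability attainable in polynomial time is $n\exp(-e^{\Theta(\tau)})$. The same holds for simulation in Kullback–Leibler divergence.

## 1. Introduction

An RBM with $n$ visible and $n$ hidden nodes has parameters $\theta=(A,a,b)$, where $A$ is an $n\times n$ matrix of *weights* and $a,b\in\mathbb R^n$ are *biases*. It gives $x\in\{-1,1\}^n$ the probability

$$\mathrm{RBM}_\theta(x)=\frac{f_\theta(x)}{Z_\theta},\qquad f_\theta(x)=\sum_{h\in\{-1,1\}^n}e^{h^Ta+h^TAx+b^Tx},\qquad Z_\theta=\sum_x f_\theta(x).$$

Long and Servedio (2010) studied two tasks.

1. **Evaluation with error $E$.** Given $\theta$ and $x$, estimate $\mathrm{RBM}_\theta(x)$ within a factor $e^E$.
2. **Simulation.** Given $\theta$, produce a polynomial-size circuit whose output distribution $P$ on uniformly random bits is close to $\mathrm{RBM}_\theta$. They measured closeness by total variation distance. We also consider $\mathrm{KL}(P\|\mathrm{RBM}_\theta)$.

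For any weight bound $\psi(n)=\omega(n)$, they proved that evaluation with error $O(n)$ is hard unless P = NP, and that simulation within distance $1/12$ is hard unless RP = NP. They suggested that smaller parameters might explain why RBMs work in practice. This raises the question of how small the weights must be for the hardness to disappear.

Throughout, we write

$$\psi_0(n)=\frac1n\sqrt{\frac{\ln n}{\ln\ln n}},\qquad \beta=n\psi(n),\qquad \tau=\frac{\ln n}{\beta^2}.$$

Our first main result is that, under randomized ETH, the threshold is $\psi_0$. If $\psi=\omega(\psi_0)$, then even very coarse evaluation and simulation are hard, with no biases at all (Theorem 3(i) in Section 3). If $\psi=O(\psi_0)$, then both tasks can be solved to inverse-polynomial accuracy in randomized polynomial time, with arbitrary biases (Theorem 13 in Section 5).

Our second main result concerns $\psi=\omega(\psi_0)$ with $\psi\le\sqrt{\ln n}/n$. For every constant $C$, evaluation error and KL divergence

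$$n\exp(-e^{C\tau})$$

are attainable in randomized polynomial time (Theorem 7 in Section 4). Under randomized Gap-ETH, no single polynomial-time algorithm attains this for every $C$ (Theorem 3(ii)). This is the meaning of the rate $n\exp(-e^{\Theta(\tau)})$.

### 1.1. Related work

An RBM is an Ising model with a bipartite interaction matrix $J$, and the closest results concern general Ising models.

Sly and Sun (2014) proved hardness with constant weights. Galanis, Kalavasis and Kandiros (2024) and Galanis, Štefankovič and Vigoda (2026) proved hardness just above the spectral threshold for rapid mixing. These reductions store one bit of a Max-Cut instance in each gadget. Jain, Koehler and Risteski (2019) showed under Gap-ETH that, for some constant $\varepsilon>0$, error $\varepsilon n$ cannot be achieved in time $2^{o(d)}$ when $\|J\|_F^2\le d$. A bound of this form is superpolynomial only when $d=\omega(\log n)$. Our hard instances can have $\|J\|_F^2=o(\log n)$, and they also obey an entrywise bound.

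On the algorithmic side, the scheme of Jain, Koehler and Mossel (2018) reaches error $\varepsilon n$ in time exponential in about $\beta^2/\varepsilon^2$. The sampler of Koehler, Lee and Risteski (2022) takes time $n^{O(1+\beta^2)}$ in our setting, which is polynomial for $\psi=O(1/n)$. Yi (2026) gives a deterministic approximation scheme for constant $\beta$, zero biases, and top eigenvalue bounded below 1. In Section 4 the exponent is $O(\beta^2\log\log(1/\varepsilon))$.

### 1.2. Our approach

The matrix $A$ has $O(\beta^2)$ singular values above any fixed constant, so the machine behaves roughly like a function of $O(\beta^2)$ real variables. The issue is how many bits each variable can hold.

For hardness, we build an RBM whose optimal states form a torus of dimension $\Omega(\beta^2)$. A faint second group of hidden nodes reads $\ell$ bits from each angle and rewards large cuts. Reading $\ell$ bits shrinks the gap by a factor $\exp(-O(2^\ell))$. Continuous symmetries of this kind are familiar from Hopfield models (Bovier et al., 1999). Packing many bits into each of a few variables is the usual route to slightly superexponential lower bounds (Lokshtanov et al., 2018).

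Section 4 shows that the doubly exponential loss is unavoidable. At accuracy $2^{-R}$, we reduce the problem to maximizing a polynomial of degree $O(R^2)$ in $O(\beta^2)$ variables. In Section 5 we start from the decomposition of Koehler, Lee and Risteski and integrate instead of maximizing.

## 2. Background and Preliminaries

We write $\|A\|_\infty=\max_{i,j}|A_{ij}|$, and $|v|$ for the Euclidean norm. Scalar functions act on vectors coordinatewise. The entropy of a $\pm1$ variable with mean $s$ is $H(s)$, and $\mathrm{KL}(s\|s')$ is the divergence between two such variables. The letters $c,C$ denote positive constants that may change from line to line.

We assume that $\psi$ is computable in polynomial time, that $\beta\ge1$, and that $n$ is large. Inputs are rational. Real quantities are computed to polynomially many bits, and spectral cutoffs may be lowered slightly to keep them away from eigenvalues. Randomized algorithms succeed with probability at least $9/10$.

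Since $f_\theta(x)=e^{b^Tx}\prod_i2\cosh(a_i+(Ax)_i)$ is easy to compute, evaluation is equivalent to estimating $\ln Z_\theta$ with the same error, as Long and Servedio observed.

*Randomized ETH* says that, for some $\delta>0$, no randomized algorithm decides 3SAT on $N$ variables in time $O(2^{\delta N})$. *Randomized Gap-ETH* (Dinur, 2016; Manurangsi & Raghavendra, 2017) says the same about distinguishing satisfiable formulas with $O(N)$ clauses from those in which every assignment violates some fixed fraction of the clauses.

For a multigraph with $N$ vertices and signed incidence matrix $B$, let

$$W(s)=|Bs|^2=\sum_{\text{edges }uv}(s_u-s_v)^2,\qquad W^*=\max_{s\in[-1,1]^N}W(s).$$

By convexity, $W^*$ is attained on $\{-1,1\}^N$ and is four times the maximum cut. Sparsification (Impagliazzo et al., 2001) and the standard linear-size reductions to bounded-degree Max-Cut (Papadimitriou & Yannakakis, 1991) give the following.

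**Fact 1.** *Under randomized ETH there are constants $\Delta,\delta_0>0$ such that, for $\gamma=1/N$, no randomized algorithm running in time $O(2^{\delta_0N})$ distinguishes $W^*\ge W_0$ from $W^*\le W_0-\gamma N$, given $W_0$ and a graph of maximum degree at most $\Delta$. Under randomized Gap-ETH this holds for a constant $\gamma>0$.*

We use the central limit theorem in Wasserstein distance (see Chen et al., 2011).

**Fact 2.** *Let $Y$ be a sum of independent centered variables, each bounded in absolute value by $t$. Let $Y'$ be a centered Gaussian with the same variance. Then $|\mathbb Eg(Y)-\mathbb Eg(Y')|\le Ct$ for every 1-Lipschitz $g$.*

Finally, with $a_j=(j+\frac12)\pi$, we have the classical identities

$$\ln\cosh\sqrt u=\sum_{j\ge0}\ln\Big(1+\frac u{a_j^2}\Big),\qquad \tanh u=\sum_{j\ge0}\frac{2u}{u^2+a_j^2},\tag{1}$$

$$H(s)=\ln(2\cosh u)-us-\mathrm{KL}(s\|\tanh u).\tag{2}$$

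By (1), $\ln\cosh\sqrt u$ has a strictly negative second derivative on $[0,\infty)$.

## 3. Evaluation and simulation are hard above the threshold

**Theorem 3.** *Let $\psi=\omega(\psi_0)$, and consider RBMs with $a=b=0$ and $\|A\|_\infty\le\psi(n)$.*

*(i) Assume randomized ETH, and fix $\delta,C>0$. No randomized polynomial-time algorithm evaluates these RBMs with error $n^{1-\delta}$, or simulates them within total variation distance $1-n^{-C}$.*

*(ii) Assume randomized Gap-ETH and $\tau\ge1$. For every randomized polynomial-time algorithm there is a constant $C$ such that, for infinitely many $n$, it fails to achieve evaluation error $n\exp(-e^{C\tau})$. The same holds for simulation in KL divergence.*

The theorem follows from the next lemma. Constants in this section may depend on $\Delta$.

**Lemma 4.** *There are constants $C_0,k_0$ and a randomized algorithm running in time $O(n^{C_0})$ with the following property. Suppose that*

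$$k_0\le k\le N=O(\log n),\qquad \ell:=\lceil N/k\rceil=o(\log\log n),\qquad 1/N\le\gamma\le1.$$

*Given these parameters, $W_0$, and an $N$-vertex graph of maximum degree at most $\Delta$, the algorithm outputs an $n\times n$ matrix $A$ with $\|A\|_\infty\le C_0\sqrt k/n$, a number $T$, and an efficiently computable map $\bar s:\{-1,1\}^n\to[-1,1]^N$. Put $\Gamma=\gamma^2n\exp(-C_02^\ell)$. With probability $1-o(1)$:*

*(a) the sum of $f_A(x)$ over all $x$ with $W(\bar s(x))\le W_0-\gamma N$ is at most $e^T$;*

*(b) if $W^*\ge W_0$, then $Z_A\ge e^{T+\Gamma}$.*

### 3.1. A torus of optimal states

Write $\langle\cdot\rangle$ for the average over an angle $\varphi$ on the circle. A *profile* $m=(m_1,\dots,m_k)$ consists of $k$ measurable functions from the circle to $[-1,1]$. Define

$$z_l=\langle m_le^{i\varphi}\rangle=r_le^{i\alpha_l}\quad(0\le r_l\le1),\qquad S(m)=\frac1k\sum_l\langle H(m_l)\rangle .$$

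Let $\mu_\alpha(\varphi)=\tanh\cos(\varphi-\alpha)$ and $\rho=\langle\mu_0\cos\varphi\rangle>0$. If $m_l=\mu_\alpha$, then $z_l=\rho e^{i\alpha}$.

For independent uniform angles $\chi_1,\dots,\chi_k$, put

$$Y_r=\frac1{\sqrt k}\sum_lr_l\cos\chi_l,\qquad F(r)=\mathbb E\ln\cosh(\lambda Y_r).$$

Here $\lambda>0$ is the unique solution of

$$\mathbb E[\lambda Y\tanh(\lambda Y)]=\rho,\qquad Y=Y_{(\rho,\dots,\rho)}.\tag{3}$$

We have $\lambda=\Theta(1)$, because $|t|-1\le t\tanh t\le t^2$, while $\mathbb EY^2=\rho^2/2$ and $\mathbb EY^4=O(1)$. Let $V=F(\rho,\dots,\rho)+\langle H(\mu_0)\rangle$.

**Lemma 5.** *There are constants $c,k_0>0$ such that, for $k\ge k_0$, every profile satisfies*

$$F(r)+S(m)\le V-c\,d(m)^2,\qquad\text{where } d(m)^2=\frac1k\sum_l\langle(m_l-\mu_{\alpha_l})^2\rangle .$$

*Every profile of the form $(\mu_{\alpha_1},\dots,\mu_{\alpha_k})$ has $F(r)+S(m)=V$.*

**Proof:** The last statement is immediate. For the first, we bound the two terms separately.

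*The entropy.* Let $\Lambda(t)=\langle\ln\cosh(t\cos\varphi)\rangle$, so that $\Lambda'(1)=\rho$. Let $\kappa_l=\langle\mathrm{KL}(m_l\|\mu_{\alpha_l})\rangle$. Taking $u=\cos(\varphi-\alpha_l)$ in (2) gives

$$\langle H(m_l)\rangle=\langle H(\mu_0)\rangle-(r_l-\rho)-\kappa_l.\tag{4}$$

Comparing with (2) for $u=t\cos(\varphi-\alpha_l)$ gives $\kappa_l\ge(t-1)r_l-\Lambda(t)+\Lambda(1)$. By (1), $\Lambda(\sqrt u)$ is strongly concave on $[0,\rho^{-2}]$, so

$$\Lambda(t)\le\Lambda(1)+\frac\rho2(t^2-1)-c(t-1)^2\qquad(0\le t\le1/\rho).$$

Choosing $t=r_l/\rho$, we obtain an absolute constant $c_1>0$ with

$$\kappa_l\ge(1+c_1)\frac{(r_l-\rho)^2}{2\rho}.\tag{5}$$

*The function $F$.* Regard $F$ as a function of the variables $u_l=r_l^2/k$. By symmetry and (3), each first partial derivative equals $1/(2\rho)$ at $r=(\rho,\dots,\rho)$.

Let $g(y)=\ln\cosh(\lambda y)$. Its fourth and fifth derivatives are $O(1)$. Integration by parts in $\chi_l$ gives $\partial_lF=\frac12\mathbb E[g''(Y_r)\sin^2\chi_l]$. Repeating this, for $l\ne l'$,

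$$\partial_l\partial_{l'}F=\tfrac14\mathbb E[g^{(4)}(Y_r)\sin^2\chi_l\sin^2\chi_{l'}],\qquad \partial_l^2F=\tfrac1{12}\mathbb E[g^{(4)}(Y_r)\sin^4\chi_l].$$

For $v\in\mathbb R^k$, the variable $\sum_lv_l\sin^2\chi_l$ has mean $\frac12\sum_lv_l$ and variance $|v|^2/8$. Since $|\sum_lv_l|\le\sqrt k|v|$, it follows that

$$v^T(\nabla^2F)v=\tfrac1{16}\Big(\sum_lv_l\Big)^2\,\mathbb Eg^{(4)}(Y_r)+O(\sqrt k\,|v|^2).$$

For a standard Gaussian $X$, the heat equation and (1) give

$$\mathbb Eg^{(4)}(\sqrt uX)=4\frac{d^2}{du^2}\mathbb Eg(\sqrt uX)\le0.$$

So Fact 2 gives $\mathbb Eg^{(4)}(Y_r)\le C/\sqrt k$, and hence $\nabla^2F\preceq C\sqrt k\,I$ throughout the domain. By Taylor's theorem,

$$F(r)\le F(\rho,\dots,\rho)+\frac1k\sum_l\Big[\frac{r_l^2-\rho^2}{2\rho}+\frac C{\sqrt k}(r_l-\rho)^2\Big].$$

Adding the average of (4) yields

$$F(r)+S(m)\le V+\frac1k\sum_l\Big[\Big(\frac1{2\rho}+\frac C{\sqrt k}\Big)(r_l-\rho)^2-\kappa_l\Big].$$

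For large $k$, (5) shows that each bracket is at most $-c\kappa_l$. Pinsker's inequality $\kappa_l\ge\frac12\langle(m_l-\mu_{\alpha_l})^2\rangle$ finishes the proof. □

### 3.2. Reading bits from an angle

**Lemma 6.** *Let $q=2^{\ell+1}$ and $K=4^q$. There are explicit real trigonometric polynomials $w_1,\dots,w_\ell$, bounded by $K$ in absolute value, such that*

$$P(\alpha)=(\langle w_1\mu_\alpha\rangle,\dots,\langle w_\ell\mu_\alpha\rangle)$$

*always lies in $[-1,1]^\ell$ and takes every value in $\{-1,1\}^\ell$.*

**Proof:** List $\{-1,1\}^\ell$ as $\sigma_0,\dots,\sigma_{q/2-1}$, and put $\sigma_{j+q/2}=-\sigma_j$. Define

$$P(\alpha)=\sum_{j=0}^{q-1}\sigma_j\,\mathcal F\Big(\alpha-\frac{2\pi j}q\Big),\qquad \mathcal F(\alpha)=\Big(\frac{\sin(q\alpha/2)}{q\sin(\alpha/2)}\Big)^2 .$$

These translates of the Fejér kernel are nonnegative, have degree $q-1$, and sum to 1. Thus $P(\alpha)\in[-1,1]^\ell$ and $P(2\pi j/q)=\sigma_j$. Since $P(\alpha+\pi)=-P(\alpha)$, only odd frequencies occur in $P$.

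Write $\mu_0=\sum_\nu c_\nu e^{i\nu\varphi}$, where $c_\nu=c_{-\nu}$ is real. For $a>0$ and $t=\sqrt{1+a^2}-a$, summing a geometric series gives

$$\frac{\cos\varphi}{\cos^2\varphi+a^2}=\frac2{\sqrt{1+a^2}}\sum_{\nu=1,3,5,\dots}(-1)^{(\nu-1)/2}\,t^\nu\cos\nu\varphi .$$

So all terms in the expansion (1) of $\tanh$ contribute to $c_\nu$ with the same sign. The term $a=\pi/2$ has $t>1/4$ and $\sqrt{1+a^2}<2$. Therefore $|c_\nu|\ge4^{-|\nu|}$ for odd $\nu$.

Set $w_j=\sum_{\nu\text{ odd}}\widehat P_j(\nu)e^{i\nu\varphi}/c_\nu$. Then $\langle w_j\mu_\alpha\rangle=P_j(\alpha)$ and $|w_j|\le2\sum_{0<\nu<q}4^\nu\le K$. □

### 3.3. Proof of Lemma 4

*The machine.* Let $n'$ be the largest multiple of $k$ that is at most $n/2$, and let $L=n'/k$. We use $n'$ visible and $2n'$ hidden nodes, and leave the others isolated. Up to a known power of 2, which we absorb into $T$, the weight $f(x)$ of a string is the product of the hyperbolic cosines of the inputs to the hidden nodes.

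Cut each of $k$ circles into $L$ equal arcs, with one visible node for each arc. A string $x$ is then a profile. Give the vertices of the graph distinct labels $(l,j)\in[k]\times[\ell]$, and define

$$s_{(l,j)}(m)=\langle w_jm_l\rangle.$$

Let $\bar s$ be $s$ with each coordinate clipped to $[-1,1]$. Put $\eta^2=c_2\gamma/K^6$ for a small constant $c_2$. Our assumptions give $K=n^{o(1)}$ and $\eta^2\gamma=n^{-o(1)}$.

We draw $n'$ hidden nodes of each of two kinds, independently.

- A *strong* node has uniform angles $\chi_1,\dots,\chi_k$ and input $\frac\lambda{\sqrt k}\sum_l\langle x_l\cos(\varphi-\chi_l)\rangle$.
- A *weak* node has a uniform sign vector $\xi$, indexed by the edges, and input $\frac\eta{\sqrt k}\xi^TBs(x)$.

Both inputs are linear in $x$. Their coefficients are at most $\lambda/(\sqrt kL)$ and $\eta\Delta\ell K/(\sqrt kL)$ respectively, and both bounds are $O(\sqrt k/n)$.

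We compute $\lambda$ and $V$ to accuracy $1/n$ by sampling, and round the weights to multiples of $n^{-3}$. These errors are absorbed below.

*The weight of a string.* For fixed $x$, the input of a strong node is distributed as $\lambda Y_r$, so its expected $\ln\cosh$ is $F(r)$. The input $t$ of a weak node satisfies

$$\mathbb Et^2=\eta^2W(s)/k=O(\eta^2\ell K^2),\qquad \mathbb Et^4\le3(\mathbb Et^2)^2.$$

Since $\ell\le K$, its expected $\ln\cosh$ is $\eta^2W(s)/(2k)+O(\eta^4K^6)$.

All inputs depend on $x$ only through the $2k+N$ real statistics $(z,s/K)$, which lie in $[-1,1]$. As functions of these statistics, the inputs have size and Lipschitz constant at most $\mathrm{polylog}(n)$. Divide the range of the statistics into $\exp(O(\log^2n))$ cubes of side $1/n$. Hoeffding's inequality and a union bound over the cubes show that, with probability $1-o(1)$, all $x$ satisfy

$$\frac{\ln f(x)}{n'}=F(r(x))+\frac{\eta^2}{2k}W(s(x))+O(\epsilon),\qquad \epsilon:=\eta^4K^6+n^{-1/3}.\tag{6}$$

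*Part (a).* Let $m$ be any profile, with angles $\alpha_l$, and let $s'=s(\mu_{\alpha_1},\dots,\mu_{\alpha_k})$. By Lemma 6, $s'\in[-1,1]^N$. Hence

$$|s-\bar s|\le|s-s'|\le K\sqrt{\ell k}\,d(m).$$

Since $\|B\|_{\rm op}^2\le2\Delta$ and $|s+\bar s|\le2K\sqrt{\ell k}$, we get $W(s)-W(\bar s)\le4\Delta\ell kK^2d(m)$. Combine this with Lemma 5 and maximize the resulting quadratic in $d(m)$. This gives

$$F(r)+S(m)+\frac{\eta^2}{2k}W(s)\le V+\frac{\eta^2}{2k}W(\bar s)+O(\eta^4K^6).\tag{7}$$

Now take the strings counted in (a) whose statistics lie in one cube, and let $m$ be their average. By subadditivity of entropy, there are at most $e^{n'S(m)}$ of them. The statistics are linear, so those of $m$ lie in the same cube. Apply (6) and (7), and sum over the cubes. The logarithm of the sum in (a) is then at most

$$n'\Big(V+\frac{\eta^2}{2k}(W_0-\gamma N)+O(\epsilon)\Big).\tag{8}$$

*Part (b).* By Lemma 6 there are angles for which $\mu=(\mu_{\alpha_1},\dots,\mu_{\alpha_k})$ has $W(s(\mu))=W^*$. Draw the coordinates of $x$ independently, each with mean equal to the average of $\mu$ on its arc. By concavity of $H$, the entropy of $x$ is at least $n'S(\mu)$. Each statistic of $x$ differs from that of $\mu$ by $O(L^{-1/2})$ in expected absolute value.

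Since $\ln Z_A$ is at least $\mathbb E\ln f(x)$ plus the entropy of $x$, equation (6) and Lemma 5 give

$$\ln Z_A\ge n'\Big(V+\frac{\eta^2}{2k}W^*-O(\epsilon)\Big).\tag{9}$$

We have $\eta^4K^6=c_2\eta^2\gamma$. So for small $c_2$ and large $n$, the terms $O(\epsilon)$ in (8) and (9) are at most $\eta^2\gamma/8$. Take

$$T=n'\Big(V+\frac{\eta^2}{2k}\big(W_0-\tfrac34\gamma N\big)\Big).$$

As $N\ge k$, (a) holds, and (b) holds with gap $n'\eta^2\gamma/4$. This is at least $\Gamma$ when $C_0$ is large. □

### 3.4. Proof of Theorem 3

Suppose that a polynomial-time algorithm violates the theorem. Given an instance from Fact 1, take $n=2^{\lceil\delta'N\rceil}$. Choose the constant $\delta'$ so small that the $\mathrm{poly}(n)$-time procedure below takes time $O(2^{\delta_0N})$.

Apply Lemma 4 with $k=\min\{N,\lfloor(\beta/C_0)^2\rfloor\}$. Then $\|A\|_\infty\le\psi(n)$. Also $\ell=O(1+\tau)$, which is $o(\log\log n)$ because $\psi=\omega(\psi_0)$. In case (i), $\Gamma=n^{1-o(1)}$. In case (ii), $\Gamma\ge3n\exp(-e^{C\tau})$ for a constant $C$ depending on $\delta'$.

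Call $x$ *good* if $W(\bar s(x))>W_0-\gamma N$. On a no-instance there are no good strings, so $Z_A\le e^T$. On a yes-instance $Z_A\ge e^{T+\Gamma}$. Thus evaluation with error $\Gamma/3$ decides the instance.

On a yes-instance, good strings also have probability at least $1-e^{-\Gamma}$. A distribution within total variation distance $1-n^{-C}$ therefore gives them probability at least $n^{-C}/2$. A distribution with KL divergence at most $\Gamma/3$ gives the other strings probability at most $(\Gamma/3+\ln2)/\Gamma\le1/2$. In either case, we decide the instance by looking for a good string among polynomially many samples. This contradicts Fact 1. □

## 4. The doubly exponential error is attainable

**Theorem 7.** *Suppose that $\psi=\omega(\psi_0)$ and $\tau\ge1$, and fix $C>0$. In randomized polynomial time, RBMs with $\|A\|_\infty\le\psi(n)$ and arbitrary biases can be evaluated with error $n\exp(-e^{C\tau})$, and simulated within that KL divergence.*

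Let $J=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and $\bar b=(a,b)$. The rows of $J$ have Euclidean norm at most $\beta/\sqrt n$. Also $\|J\|_F^2\le2\beta^2$ and $\|J\|_{\rm op}\le\beta$. For $m\in[-1,1]^{2n}$, define

$$Q(m)=\tfrac12m^TJm+\bar b^Tm,\qquad \Phi(m)=Q(m)+\sum_iH(m_i),\qquad\Phi^*=\max_m\Phi(m).$$

The KL divergence of the product distribution with mean $m$ from the joint law of $(h,x)$ is $\ln Z_\theta-\Phi(m)$. Passing to the visible nodes cannot increase it. So for both tasks it suffices to make this difference small.

The next bound is of a known type (Augeri, 2021). Appendix A gives a short proof.

**Lemma 8.** $\ln Z_\theta-\Phi^*\le2\beta\sqrt n$.

**Lemma 9.** *For every integer $R\ge2$, a randomized algorithm finds $m$ with $\Phi(m)\ge\Phi^*-O(n2^{-R})$. Its running time is $2^RR^{O(\beta^2)}$ times a polynomial in the input size.*

**Proof of Theorem 7:** Take $R=\lceil2e^{C\tau}\rceil+C'$ for a large integer constant $C'$. Since $\tau\ge1$ and $\beta^2\tau=\ln n$, we have $R^{O(\beta^2)}=\mathrm{poly}(n)$. Since $\tau=o(\log\log n)$, we have $2^R=n^{o(1)}$, and the error in Lemma 8 is negligible. □

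### 4.1. Guessing a vector

Fix a maximizer $m^*$ of $\Phi$. It is an interior point, so $m^*=\tanh u^*$ with $u^*=\bar b+Jm^*$. Let $D=\mathrm{diag}(\operatorname{sech}^2u^*)$. The Hessian condition at $m^*$ says that $D^{1/2}JD^{1/2}\preceq I$. This matrix is bipartite, so its spectrum is symmetric about zero. Consequently

$$\|DJD\|_{\rm op}\le1.\tag{10}$$

In this section norms on $\mathbb R^{2n}$ are normalized:

$$\|v\|_p^p=\frac1{2n}\sum_i|v_i|^p,\qquad \|v\|_{\rm sg}=\inf\Big\{t>0:\frac1{2n}\sum_ie^{v_i^2/t^2}\le2\Big\}.$$

Then $\|v\|_2\le\|v\|_{\rm sg}$ and $\|v\|_p\le C\sqrt p\,\|v\|_{\rm sg}$.

Let $M$ be a $2n\times2n$ matrix whose rows have Euclidean norm at most $\beta/\sqrt n$. A *$\delta$-guess for $M$* is the vector $(\delta\sqrt n/\beta)MX$, where $X$ is a fresh standard Gaussian vector. The following argument comes from Talagrand's proof of the dual Sudakov inequality (see Ledoux & Talagrand, 1991).

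**Lemma 10.** *If $\|v\|_2\le\varepsilon$, then a $\delta$-guess is within $3\delta$ of $Mv$ in $\|\cdot\|_{\rm sg}$ with probability at least $\frac12\exp(-\beta^2\varepsilon^2/\delta^2)$.*

**Proof:** Each coordinate of the guess is a centered Gaussian of variance at most $\delta^2$. By Markov's inequality, the symmetric set $\mathcal K$ of those $X$ whose guess has norm at most $3\delta$ has probability at least $1/2$. The event in question is $X\in\mathcal K+v'$, where $v'=\beta v/(\delta\sqrt n)$. By symmetry, its probability is

$$e^{-|v'|^2/2}\,\mathbb E[1_{\mathcal K}(X)\cosh(X^Tv')]\ge\tfrac12e^{-\beta^2\varepsilon^2/\delta^2}.\qquad\square$$

### 4.2. A polynomial map that passes near the maximizer

Let $\mathcal Y$ be the span of the eigenvectors of $J$ whose eigenvalues exceed $1/8$ in absolute value. It has dimension $d=O(\beta^2)$. Let $J_0$ be the part of $J$ on $\mathcal Y^\perp$. Its rows are no longer than those of $J$, and $\|J_0\|_{\rm op}\le1/8$. Put $y^*=(J-J_0)m^*\in\mathcal Y$ and $p=4(R+1)$.

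The derivatives of $\tanh t$ and $H(\tanh t)$ are $\operatorname{sech}^2t$ and $-t\operatorname{sech}^2t$. For real $t$ and complex $z$ with $|z-t|\le1/2$, we have $|\operatorname{sech}^2z|\le4\operatorname{sech}^2t$. Cauchy's estimates therefore give, for $j\ge1$,

$$\frac{|\tanh^{(j)}(t)|}{j!}\le4^j\operatorname{sech}^2t,\qquad\frac{|(H\circ\tanh)^{(j)}(t)|}{j!}\le C4^j.\tag{11}$$

**Lemma 11.** *In time $R^{O(\beta^2)}$ times a polynomial, one can generate a random vector $u$ and a polynomial map $G:\mathcal Y\to\mathbb R^{2n}$ of degree at most $R$ with the following property. Put $g^*=u^*-u$. With probability at least $2^{-R}R^{-O(\beta^2)}$,*

$$\|g^*\|_{\rm sg}\le1,\qquad\|G(y^*)\|_p\le1/32,\qquad\|G(y^*)-g^*\|_p\le2^{-R}.$$

**Proof:** Let $\eta=cR^{-4}$ for a small constant $c$.

*The vector $u$.* Suppose that $\|m-m^*\|_2\le\varepsilon$, and let $u$ be $\bar b+Jm$ plus an $(\varepsilon/6)$-guess for $J$. With probability $e^{-O(\beta^2)}$ we have $\|u-u^*\|_{\rm sg}\le\varepsilon/2$, and hence $\|\tanh u-m^*\|_2\le\varepsilon/2$. Start with $m=0$ and $\varepsilon=1$, and repeat $O(\log R)$ times. With probability $R^{-O(\beta^2)}$ we reach $\|g^*\|_{\rm sg}\le\eta$.

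*The map $G$.* Put $\varepsilon_r=\eta2^{-r}$, $G_0=0$ and $M_0=\tanh u$. For $r=1,\dots,R$, draw a $(\sqrt R\,\varepsilon_r)$-guess for $J_0$. Obtain $\alpha_r$ from it by moving each coordinate toward zero by $t_r=C_1R\varepsilon_r$, stopping at zero. Here $C_1$ is a large constant. Define polynomial maps of $y$ by

$$G_r=\bar b-u+y+J_0M_{r-1}+\alpha_r,\qquad g_r=G_r-G_{r-1},$$

$$M_r=\tanh u+\sum_{j=1}^r\frac{\tanh^{(j)}(u)}{j!}\sum_{\substack{s_1,\dots,s_j\ge1\\s_1+\dots+s_j\le r}}g_{s_1}\cdots g_{s_j},$$

where products are coordinatewise. By induction, $G_r$ and $M_r$ have degree at most $r$. We output $G=G_R$.

*Analysis.* Evaluate all maps at $y^*$. We show by induction that, if the guesses succeed, then $\|M_r-m^*\|_2\le\varepsilon_r$. This holds for $r=0$.

For the inductive step, let $v=J_0(m^*-M_{r-1})$. Then

$$\|v\|_2\le\varepsilon_r/4,\qquad G_r-g^*=\alpha_r-v.$$

By Lemma 10, with conditional probability at least $\frac12e^{-4\beta^2/R}$, the $r$th guess is $v+e$ with $\|e\|_{\rm sg}\le3\sqrt R\,\varepsilon_r$. If $|e_i|\le t_r$, then $\alpha_{r,i}$ lies between $0$ and $v_i$. The shrinking operation is 1-Lipschitz, so in all cases

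$$|\alpha_{r,i}-v_i|\le\min\{\,|v_i|+e_i^2/t_r,\ |e_i|+t_r\,\}.$$

For large $C_1$ we have $\|e\|_4^2/t_r\le\varepsilon_r/4$. Hence

$$\|G_r-g^*\|_2\le\varepsilon_r/2,\qquad\|G_r-g^*\|_p=O(R\varepsilon_r).\tag{12}$$

It follows that $\|g_s\|_p\le\zeta2^{-s}$ for all $s\le r$, and so $\|G_r\|_p\le\zeta$, where $\zeta=O(R\eta)$.

We obtain $M_r$ from $\tanh(u+G_r)$ by two truncations. The first keeps the Taylor polynomial of degree $r$. The second drops the products $g_{s_1}\cdots g_{s_j}$ with $\sum_is_i>r$, all of which have $j\ge2$. By (11) and Hölder's inequality,

$$\|M_r-\tanh(u+G_r)\|_2\le(4\zeta)^{r+1}+2^{-r}\sum_{j\ge2}(4R\zeta)^j=O(R^4\eta^22^{-r}).$$

This is at most $\varepsilon_r/2$ when $c$ is small. Together with (12), it completes the induction.

All $R$ guesses succeed with probability at least $2^{-R}e^{-4\beta^2}$. For small $c$, the stated bounds follow from (12) and $\|G_R\|_p\le\zeta$. □

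### 4.3. Proof of Lemma 9

Let $T_i$ and $S_i$ be the degree-$R$ Taylor polynomials at $t=0$ of $\tanh(u_i+t)$ and $H(\tanh(u_i+t))$. Write $T(g)=(T_i(g_i))_i$, and define the polynomial

$$\tilde\Phi(g)=Q(T(g))+\sum_iS_i(g_i).$$

Let $\bar g$ be $g$ with every coordinate of absolute value above $1/8$ replaced by zero, and put $m(g)=\tanh(u+\bar g)$.

**Lemma 12.** *Suppose that $\|g^*\|_{\rm sg}\le1$ and $\|g\|_p\le1/16$. Then*

$$\|T(g)-m(g)\|_2=O(2^{-R}),\qquad|\tilde\Phi(g)-\Phi(m(g))|=O(n2^{-R}).$$

*If also $\|g-g^*\|_p\le2^{-R}$, then $\Phi(m(g))\ge\Phi^*-O(n2^{-R})$. The implied constants are absolute.*

**Proof:** Put $w_i=e^{2|g_i^*|}$ and $e_i=(8|g_i|)^{R+1}$. Then $\|w\|_4=O(1)$ and $\|e\|_4\le2^{-R}$. From (11) and $\operatorname{sech}^2(t+s)\le e^{2|s|}\operatorname{sech}^2t$, we get

$$|T_i(g_i)-m(g)_i|\le2D_{ii}w_ie_i,\qquad|S_i(g_i)-H(m(g)_i)|\le Ce_i.$$

For $|g_i|\le1/8$ these are Taylor remainder bounds. Otherwise they follow by summing the nonconstant terms of the polynomials. The mean value theorem also gives

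$$|m(g)_i-m_i^*|\le2D_{ii}w_i|\bar g_i-g_i^*|.$$

Thus $m(g)=m^*+D\xi$ and $T(g)=m^*+D\xi'$, where

$$\|\xi\|_2=O(\|\bar g-g^*\|_4)=O(1),\qquad\|\xi-\xi'\|_2=O(2^{-R}).$$

Now

$$Q(m^*+D\xi)=Q(m^*)+(Du^*)^T\xi+\tfrac12\xi^TDJD\xi.$$

We have $|(Du^*)_i|\le1$. By (10), this function of $\xi$ is therefore $O(n)$-Lipschitz in $\|\cdot\|_2$ on balls of constant radius. The first two assertions follow.

For the last, $|\bar g_i-g_i|\le e_i$ gives $\|\bar g-g^*\|_4=O(2^{-R})$. Apply the same Lipschitz bound to $Q$, and note that $H\circ\tanh$ is 1-Lipschitz. □

**Proof of Lemma 9:** Generate $u$ and $G$ by Lemma 11. Maximize $\tilde\Phi(G(y))$, to additive accuracy $2^{-R}$, subject to

$$\|G(y)\|_p^p\le16^{-p},\qquad\|y\|_2^2\le4\beta^2.$$

These are polynomials of degree $O(R^2)$ in $d$ variables. Renegar (1992) shows that the feasibility of a constant number of polynomial inequalities of degree at most $q\ge2$ in $d$ variables can be decided in time $q^{O(d)}$ times a polynomial in the coefficient length. Binary search finds the optimal value. We locate a near-optimal point by repeatedly covering a ball by $2^{O(d)}$ balls of half its radius and testing each one. The total time is $R^{O(\beta^2)}$ times a polynomial.

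Suppose that Lemma 11 succeeded. Then $y^*$ is feasible. By Lemma 12, the vector $g=G(y)$ at the point found satisfies $\Phi(m(g))\ge\Phi^*-O(n2^{-R})$.

We now obtain a point of the cube using only an approximation to $T(g)$. Write $m(g)=(h',x')$. Add a $2^{-R}$-guess for $J$ to $JT(g)$, and let $t$ be the first $n$ coordinates of the result. By Lemmas 10 and 12, with probability $e^{-O(\beta^2)}$ we have $\sum_i|t_i-(Ax')_i|=O(n2^{-R})$. Put $h=\tanh(a+t)$ and $x=\tanh(b+A^Th)$. By (2),

$$\Phi(h,x)\ge\Phi(h,x')\ge\Phi(h',x')-2\sum_i|t_i-(Ax')_i|\ge\Phi^*-O(n2^{-R}).$$

Repeat the whole procedure $2^RR^{O(\beta^2)}$ times, discarding infeasible runs, and return the point with the largest value of $\Phi$. □

## 5. Evaluation and simulation are easy up to the threshold

**Theorem 13.** *Let $\psi=O(\psi_0)$. RBMs with $\|A\|_\infty\le\psi(n)$ and arbitrary biases can be evaluated within a factor $1+\varepsilon$, and simulated within total variation distance $\varepsilon$, in randomized time polynomial in the input size and $1/\varepsilon$.*

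Throughout this section, $(\log n)^{O(\beta^2)}=\mathrm{poly}(n)$.

### 5.1. Integrating the exponential of a polynomial

The next lemma uses recurrences from integration by parts, in the manner of holonomic integration (see Lairez et al., 2019). Write $\Xi(z)=\sum_{i=1}^dz_i^{2R}$.

**Lemma 14.** *Let $P$ be a rational polynomial of degree at most $R$ in $d$ variables, whose coefficients have absolute sum at most $L\ge1$. Then $I=\int_{\mathbb R^d}e^{P-\Xi}$ can be approximated within a factor 2 in time $(2R)^{O(d)}$ times a polynomial in $L$ and the input size.*

**Proof:** Integrating over $[-1,1]^d$ shows that $I\ge e^{-L-d}$. Also $|P|\le L\sqrt{1+\Xi}$, so

$$\sum_{j>K}\frac{|P|^j}{j!}\le2^{-K}e^{2|P|}\le2^{-K}e^{2L^2+(1+\Xi)/2}.$$

It therefore suffices to compute $\int P^je^{-\Xi}$ for $j\le K=O(L^2+d)$.

Define the linear functional $I_j(v)=\int vP^je^{-\Xi}$. We tabulate it on all monomials $v$ of degree at most $2R(d+1)$. There are $(2R)^{O(d)}$ of these. For $j=0$, each entry is zero or a product of $d$ numbers of the form $R^{-1}\Gamma(s/2R)$, where $\Gamma$ is the Gamma function and $s$ is a positive integer.

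Let $j\ge1$. If $\deg v\le2Rd$, use $I_j(v)=I_{j-1}(vP)$. Otherwise $v=z_i^{2R-1}v'$ for some $i$ and some monomial $v'$, and integration by parts gives

$$2R\,I_j(v)=I_j(\partial_iv')+j\,I_{j-1}(v'\partial_iP).$$

Here $\deg\partial_iv'\le2Rd$ and $\deg(v'\partial_iP)<\deg v$, so the recursion stays inside the table. Its depth is at most $2K$, and each step amplifies absolute errors by at most $\mathrm{poly}(K,L,R,d)$. Polynomially many bits of precision therefore suffice. □

### 5.2. A rough estimate of the partition function

**Lemma 15.** *If $\psi=O(\psi_0)$, then $Z_\theta$ can be approximated within a factor $e^{O(\beta^2)}$ in deterministic polynomial time.*

**Proof:** Fix a small constant $c_0>0$. Write $J=UU^T+J_1$, where $UU^T$ is the part of $J$ with eigenvalues above $c_0$. Then $U$ has $d=O(\beta^2)$ columns, its rows have Euclidean norm $O(\beta/\sqrt n)$, and $J_1\preceq c_0I$. As in Koehler et al. (2022), the Hubbard–Stratonovich identity gives

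$$Z_\theta=(2\pi)^{-d/2}\int_{\mathbb R^d} e^{-|y|^2/2}Z_1(y)\,dy,\qquad Z_1(y)=\sum_{\sigma\in\{-1,1\}^{2n}}e^{\frac12\sigma^TJ_1\sigma+(\bar b+Uy)^T\sigma}.$$

The normalized integrand is a mixture of standard Gaussians centered at the points $U^T\sigma$. So at least half of its mass lies in the box $\|y\|_\infty\le C\beta\sqrt n$.

*Replacing $Z_1$.* Let $\Phi_1(y)$ be the maximum over $m$ of the strongly concave function

$$\tfrac12m^TJ_1m+(\bar b+Uy)^Tm+\sum_iH(m_i).$$

The maximizer can be computed in polynomial time. It satisfies $m=\tanh u$, where $u=\bar b+Uy+J_1m$. Let $\sigma$ have independent $\pm1$ coordinates with mean $m$, and put $\xi=\sigma-m$. Expanding the exponent around $m$ gives

$$Z_1(y)=e^{\Phi_1(y)}\,\mathbb Ee^{\frac12\xi^TJ_1\xi}.$$

We claim that the expectation is $e^{\pm O(\beta^2)}$. Let $J_2\succeq J_1$ be the part of $J$ with eigenvalues in $[-c_0,c_0]$. Since $J$ has zero diagonal, the diagonals of $J_1$ and $J_2$ each have absolute sum at most $\|J\|_F^2/c_0=O(\beta^2)$. Jensen's inequality gives the lower bound.

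For the upper bound we use the moment generating function estimate behind the Hanson–Wright inequality (Rudelson & Vershynin, 2013). For independent centered $\xi_i$ with $|\xi_i|\le2$, and a zero-diagonal matrix $M$ with $\|M\|_{\rm op}\le c$, it states that $\mathbb Ee^{\xi^TM\xi}\le e^{C\|M\|_F^2}$. Applying it to the off-diagonal part of $J_2/2$ proves the claim.

Put $\Psi(y)=\Phi_1(y)-|y|^2/2$. The integrals of $e^\Psi$ over the box and over $\mathbb R^d$ are thus both within a factor $e^{O(\beta^2)}$ of $Z_\theta$. If $d=0$, we are done.

*Analyticity.* Fix $y_0$ in the box, with associated vector $u$, and now let $D=\mathrm{diag}(\operatorname{sech}^2u)$. The change $g$ in $u$ on passing to $y_0+v$ solves

$$g=(I-J_1D)^{-1}\big(Uv+J_1q(g)\big),\qquad q(g)=\tanh(u+g)-\tanh u-Dg.\tag{13}$$

We have

$$(I-J_1D)^{-1}=I+J_1D^{1/2}(I-D^{1/2}J_1D^{1/2})^{-1}D^{1/2},$$

and the inner inverse has operator norm at most 2. The rows of $J_1$ have Euclidean norm at most $\beta/\sqrt n$. So both $J_1$ and $(I-J_1D)^{-1}$ have norm $O(\beta)$ as maps on $\ell_\infty$. Also $\|Uv\|_\infty=O(\beta^2\|v\|_\infty/\sqrt n)$.

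Since $q$ vanishes to second order at zero, (13) is a contraction of the complex ball $\|g\|_\infty\le c/\beta^2$ whenever

$$\|v\|_\infty\le\varrho:=c'\sqrt n/\beta^5.$$

Its solution is holomorphic in $v$. For real $v$ it gives the maximizer, by strict concavity. Since $\nabla\Psi=U^T\tanh(u+g)-y$, the function $\Psi(y_0+v)-\Psi(y_0)$ extends holomorphically to this polydisc, with absolute value at most $n^2$.

*Integration.* Let $t=\varrho/(8d)$. Tile the box, enlarged slightly if necessary, by $(2\beta)^{O(d)}=\mathrm{poly}(n)$ cubes $y_0+t[-1,1]^d$. By Cauchy's estimates, the degree-$j$ Taylor coefficients of $\Psi(y_0+tz)-\Psi(y_0)$ have absolute sum at most $n^28^{-j}$.

Let $P$ be the Taylor polynomial of degree $R=\lceil3\log_2n\rceil$. We compute it in time $R^{O(d)}\mathrm{poly}(n)$ by iterating (13) on truncated power series, since each iteration fixes one more degree. Its coefficients have absolute sum at most $n^2$, and its error on $[-2,2]^d$ is at most 1.

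Outside $[-2,2]^d$ we have $\Xi\ge n^6$ and $P\le\Xi/2$, so that region contributes negligibly to $I=\int e^{P-\Xi}$. It follows that

$$e^{-d-1}\int_{y_0+t[-1,1]^d}e^\Psi\ \le\ t^de^{\Psi(y_0)}I\ \le\ 2e\int_{y_0+t[-2,2]^d}e^\Psi .$$

Every point lies in at most $3^d$ of the doubled cubes. We apply Lemma 14 to each cube and add the results. □

### 5.3. Proof of Theorem 13

We use the boosting argument of Sinclair and Jerrum (1989). Fixing a prefix $v$ of $x$ changes only the hidden biases and a known scalar factor, and we may pad the remaining machine with isolated nodes. So Lemma 15 estimates the total weight of the extensions of $v$ within a factor $K=\mathrm{poly}(n)$.

In the binary tree of prefixes, give the edge above $v$ this estimate as its weight, using $f_\theta(x)$ itself at each leaf $x$. The total weight of an edge and all edges below it is at most $nK^2$ times its own weight. Hence the lazy weighted random walk on the tree has conductance $\Omega(1/(nK^2))$.

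The stationary distribution of this walk gives inverse-polynomial mass to the root and to the set of leaves. Conditioned on the leaves, it is $\mathrm{RBM}_\theta$. Repeated walks from the root therefore sample within distance $\varepsilon$ in polynomial time, and this sampler can be written as a circuit.

The sampler also applies after any prefix is fixed. The reduction from counting to sampling of Jerrum, Valiant and Vazirani (1986) then estimates $Z_\theta$ within a factor $1+\varepsilon$. □

## 6. Discussion

Under randomized ETH, an entrywise weight bound guarantees tractability only when it is within a factor $O(\sqrt{\log n/\log\log n})$ of $1/n$. An explanation of why RBMs with larger weights work well must use some further property of those machines.

Our hypotheses are stronger than those of Long and Servedio, and near the threshold this appears necessary. For polylogarithmic $\beta$, the algorithm of Koehler et al. (2022) runs in quasi-polynomial time. NP-hardness there would give randomized quasi-polynomial algorithms for all of NP.

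The results are asymptotic, and the constants in both the reduction and the algorithms are large. The matching bounds on the error cover only $\psi\le\sqrt{\ln n}/n$. Section 4 uses bipartiteness, notably in (10), and we leave open whether the same rate is attainable for all Ising models.

## A. Proof of Lemma 8

We condition on a few coordinates, as in correlation rounding (Jain et al., 2019). Draw $x$ from $\mathrm{RBM}_\theta$. Writing $\mathrm{Ent}$ for Shannon entropy,

$$\ln Z_\theta=\mathbb E\Big[b^Tx+\sum_i\ln\big(2\cosh(a_i+(Ax)_i)\big)\Big]+\mathrm{Ent}(x).$$

Draw a list $S$ of $s$ independent uniform indices, and put

$$t=a+\frac ns\sum_{j\in S}A_{\cdot j}x_j,\qquad h=\tanh t.$$

Then $\mathbb E|t-a-Ax|^2\le n\beta^2/s$. By Taylor's theorem and (2), for every real $u$,

$$\ln(2\cosh u)\le uh_i+H(h_i)+\tfrac12(u-t_i)^2.$$

Conditioning on $(S,x_S)$ fixes $h$ and lowers the entropy of $x$ by at most $s\ln2$ on average. Subadditivity of the conditional entropy now gives

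$$\ln Z_\theta\le\mathbb E\,\Phi\big(h,\mathbb E[x\mid S,x_S]\big)+s\ln2+\frac{n\beta^2}{2s}.$$

The expectation is at most $\Phi^*$. Taking $s=\lceil\beta\sqrt n\rceil$ proves the lemma. □
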